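\documentclass[11pt]{amsart}

\usepackage{times}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\def\Real{\mathbb{R}}
\def\Comp{\mathbb{C}}
\def\alg{\mathfrak{A}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title[Cyclic vectors by counting projections]{Cyclic Vectors of Associative Matrix Algebras: a Proof by Counting Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In their study of reachability for control systems, Baryshnikov and Sarychev proved that a unital algebra of complex matrices has a dense open set of cyclic vectors if the multiplicity of each irreducible diagonal block does not exceed its size. We give a short proof by elementary linear algebra. It uses neither the radical, nor the theory of semisimple algebras and modules, nor the theorems of Burnside and Jordan--H\"older.
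\end{abstract}

\maketitle

\section{Introduction}

By Kalman's rank condition, a single-input system
\[
\dot x=Ax+bu,\qquad x\in\Real^n,\ u\in\Real,
\]
is controllable exactly when every state is obtained from $b$ by applying a polynomial in $A$. When several operators drive the dynamics, polynomials in $A$ give way to a matrix algebra which need not be commutative. Baryshnikov and Sarychev \cite[Theorem 7]{BS} found a condition on the diagonal blocks of such an algebra under which a generic input direction $b$ suffices. This note gives a simpler proof of their theorem.

\subsection{Motivation: switched linear control systems}

Consider the system
\begin{equation}\label{sw}
\dot x(t)=A_{s(t)}x(t)+Bu(t),\qquad s(t)\in\{1,\ldots,m\},
\end{equation}
where both the switching law $s$ and the input $u$ are at our disposal. The states reachable from the origin form the smallest subspace which contains the columns of $B$ and is invariant under $A_1,\ldots,A_m$ (see \cite{SGL}). With the $A_j$ given, one would like to know whether a single column can make this subspace the whole state space. A similar question arises for controlled rigid bodies \cite{BS}.

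\subsection{Algebraic reformulation}

Let $\alg$ be a unital algebra of operators on a finite-dimensional space $V$. A vector $v$ is {\em cyclic} if its orbit $\alg v=\{Av\mid A\in\alg\}$ equals $V$. Thus \eqref{sw}, with $B=b$, reaches every state from the origin exactly when $b$ is cyclic for the unital algebra generated by the $A_j$.

Our proof rests on the following alternative. A vector which is cyclic modulo an irreducible invariant subspace $S$ either is cyclic, or has an orbit complementary to $S$. In the second case it yields a projection onto $S$ commuting with $\alg$. Under the hypothesis of the theorem there are too few such projections for this to happen at every vector of a coset of $S$.

\subsection{Prior work}

The proof in \cite{BS} splits off a semisimple subalgebra by the Wedderburn--Malcev theorem, decomposes it into full matrix algebras, and builds a cyclic vector from matrix units.

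The shortest earlier route known to us is the standard one through the radical $\mathfrak N$ of $\alg$; its ingredients are in \cite{ASS,Et}. Over $\Comp$ the Wedderburn--Artin theorem gives an isomorphism of modules
\begin{equation}\label{wa}
\alg/\mathfrak N\cong\bigoplus_S S^{\oplus\dim S},
\end{equation}
with $S$ running over the irreducible representations. The module $V/\mathfrak NV$ is semisimple, and the Jordan--H\"older theorem bounds its multiplicities by those of the diagonal blocks. Under the hypothesis it is therefore a quotient of \eqref{wa}, hence cyclic, and Nakayama's lemma lifts a generator to $V$. This is brief because \eqref{wa} already contains the extremal block-diagonal case of the theorem. One can obtain that case from the density theorem instead, but there remain a semisimple case to prove and a reduction to it.

The proof below has neither stage. It uses the rank--nullity formula, the existence of a complex eigenvalue (for Schur's lemma, whose two-sentence proof is included), and, for genericity, a determinant.

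The method has precursors. The alternative between generating and generating a complement is the one Gasch\"utz \cite{Ga} used to count generating tuples of finite solvable groups. It appears for generators of algebras in the proof of \cite[Theorem 2.7]{KMP}. Correcting a generator of a quotient by an element of a simple submodule is familiar from the proof, usually credited to Stafford, that modules of finite length over a Weyl algebra are cyclic; see \cite[Chapter 10]{Co}, and \cite{Hi} for a generalization. There the correction is found from annihilators, whereas here it comes from a dimension count for intertwining maps. We claim no novelty for the statements in this note, only a simpler way to reach them.

\subsection{Plan of the paper}

Section \ref{cyclic} fixes the notation and states the theorem. Section \ref{impl} records what else the argument gives, and Section \ref{exam} illustrates it. The complete proof is in the Appendix, which can be read directly after Section \ref{cyclic}.

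\section{Cyclic vectors of a matrix algebra}\label{cyclic}

Let $V\cong\Comp^n$, and let $\alg$ be a subalgebra of $\mathcal L(V)$ containing the identity operator. All representations of $\alg$ are finite-dimensional, with the unit acting as the identity. A representation is {\em irreducible} if it is nonzero and has no invariant subspaces except $0$ and itself. For representations $W$ and $S$, we write $\Hom_\alg(W,S)$ for the vector space of {\em intertwiners}, that is, of linear maps $W\to S$ commuting with the action of $\alg$.

\subsection{Triangular decompositions}

Take a chain of invariant subspaces
\[
0=F_0\subsetneq F_1\subsetneq\cdots\subsetneq F_k=V
\]
which cannot be refined. In a basis adapted to the chain, the operators of $\alg$ are block-triangular, and the diagonal blocks $A_{ii}$ describe the irreducible representations $V_i=F_i/F_{i-1}$. Partition $\{1,\ldots,k\}$ into {\em isomorphism classes} $J_1,\ldots,J_\ell$, placing $i$ and $j$ together when $V_i\cong V_j$ as representations.

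The normal form used in \cite[Proposition 6]{BS} is such a decomposition, with the same classes. Indeed, its diagonal blocks range over full matrix algebras, blocks of one class are equal, and for blocks of different classes some element of $\alg$ acts as the identity on one and as zero on the other. Our proof does not need this normal form.

\subsection{Main result}

\begin{thm}[\cite{BS}]\label{main}
Suppose that
\begin{equation}\label{mult}
|J_s|\le\dim V_j\qquad\text{for every class $J_s$ and every $j\in J_s$.}
\end{equation}
Then the set of cyclic vectors of $\alg$ is open and dense in $V$.
\end{thm}

The proof, given in the Appendix, passes from \eqref{mult} to the condition
\begin{equation}\label{hom}
\dim\Hom_\alg(V,S)\le\dim S\qquad\text{for every irreducible $S$,}
\end{equation}
and from \eqref{hom} to a cyclic vector.

\section{Implications}\label{impl}

The statements of this section follow from the three steps of the Appendix and are not used there. The first is the real form of the theorem, which applies to \eqref{sw}.

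\begin{cor}
If the complexification of a unital algebra of real $n\times n$ matrices satisfies \eqref{mult}, then the cyclic vectors of the real algebra form a dense open subset of $\Real^n$.
\end{cor}

\begin{proof}
The complexification has a cyclic vector and is spanned by the real algebra. Hence, for some $X_1,\ldots,X_n$ in the real algebra, $\det(X_1v,\ldots,X_nv)$ is a nonzero polynomial in $v$. It cannot vanish on all of $\Real^n$, so a real cyclic vector exists. Step 3 applies over $\Real$ without change.
\end{proof}

The argument also recovers the standard exact criterion, for any number of inputs.

\begin{prop}\label{exact}
Let $r\ge1$. The representation $V$ can be generated by $r$ vectors if and only if $\dim\Hom_\alg(V,S)\le r\dim S$ for every irreducible $S$.
\end{prop}

\begin{proof}
If $v_1,\ldots,v_r$ generate $V$, then the linear map
\begin{equation}\label{ev}
\Hom_\alg(V,S)\to S^{\oplus r},\qquad P\mapsto(Pv_1,\ldots,Pv_r),
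\end{equation}
is injective, which gives the inequality.

Conversely, use induction as in Step 2 to find an irreducible $S\subset V$ and vectors $v_1,\ldots,v_r$ generating $V$ modulo $S$. Suppose that no tuple $(v_i-w_i)$ with $w\in S^{\oplus r}$ generates $V$. Each then generates an invariant complement of $S$, and the projection $P_w$ onto $S$ along it satisfies $P_wv_i=w_i$. So \eqref{ev} is onto and kills $P_0\ne0$, contrary to the inequality.
\end{proof}

When all diagonal blocks are scalar, this becomes a test of Popov--Hautus type. By Lie's theorem, this covers the solvable case of \cite[Proposition 11]{BS}.

\begin{cor}\label{hautus}
Let the unital algebra $\alg$ be generated by simultaneously triangularizable complex matrices $A_1,\ldots,A_m$. Then $V$ can be generated by $r\ge1$ vectors if and only if
\[
\rank[A_1-\mu_1I|\cdots|A_m-\mu_mI]\ge n-r\qquad\text{for all }\mu\in\Comp^m.
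\]
\end{cor}

\begin{proof}
By \eqref{count} below, only one-dimensional $S$ matter in Proposition \ref{exact}. If each $A_j$ acts on $S$ as $\mu_j$, then $\Hom_\alg(V,S)$ is the left kernel of the displayed matrix. Conversely, a nonzero covector $p$ in that kernel provides such a representation, namely $S=V/\ker p$.
\end{proof}

\section{Examples}\label{exam}

\underline{Case 1.} Let the algebra of all $d\times d$ matrices act on the $d\times k$ matrices by left multiplication. There is one class, consisting of $k$ blocks of size $d$. A matrix is a cyclic vector exactly when its columns are independent, so the bound \eqref{mult} is sharp. If $S$ consists of the matrices supported in the first column, Step 2 amounts to choosing that column outside the span of the others.

\underline{Case 2.} In \cite[Example 8]{BS} two unital algebras act on $\Comp^3$. In terms of matrix units, the first is generated by $E_{12}+E_{23}$, and the second by $E_{12}$ and $E_{13}$. Both have three equal scalar blocks, so both violate \eqref{mult}. The rank in Corollary \ref{hautus} drops only at $\mu=0$, where it equals $2$ and $1$ respectively. Hence the first algebra has a cyclic vector, while the second requires two generating vectors.

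\section{APPENDIX}

{\it Proof of Theorem \ref{main}.}

\medskip
{\bf 1.} {\it Condition \eqref{mult} implies \eqref{hom}.}
Let $S$ be irreducible. A nonzero intertwiner $f:V_i\to S$ is invertible, because its kernel and image are invariant. If $g:V_i\to S$ is another intertwiner and $\lambda$ is an eigenvalue of $f^{-1}g$, then $g-\lambda f$ is not invertible, hence is zero. This is Schur's lemma: $\dim\Hom_\alg(V_i,S)$ equals $1$ if $V_i\cong S$, and $0$ otherwise.

The restriction map $\Hom_\alg(F_i,S)\to\Hom_\alg(F_{i-1},S)$ has kernel $\Hom_\alg(V_i,S)$. Summing over $i$ gives
\begin{equation}\label{count}
\dim\Hom_\alg(V,S)\le\#\{i\mid V_i\cong S\},
\end{equation}
and the right-hand side is at most $\dim S$ by \eqref{mult}.

\medskip
{\bf 2.} {\it Every representation $V$ satisfying \eqref{hom} has a cyclic vector.}
We use induction on $\dim V$, the case $V=0$ being trivial. Let $S$ be a minimal nonzero invariant subspace of $V$. Condition \eqref{hom} passes to $V/S$, since intertwiners on $V/S$ are just those on $V$ which vanish on $S$. So some $v\in V$ is cyclic modulo $S$.

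Suppose that none of the vectors $v-w$, $w\in S$, is cyclic. Each orbit $U_w=\alg(v-w)$ satisfies $U_w+S=V$ and $U_w\ne V$. Thus $U_w$ does not contain $S$, and $U_w\cap S=0$ by minimality. Let $P_w$ be the projection onto $S$ along $U_w$. It is an intertwiner, as both subspaces are invariant, and from $v=w+(v-w)$ we get
\[
P_wv=w .
\]
Hence the linear map $P\mapsto Pv$ takes $\Hom_\alg(V,S)$ onto $S$ and kills $P_0\ne0$. It follows that $\dim\Hom_\alg(V,S)>\dim S$, contradicting \eqref{hom}.

\medskip
{\bf 3.} {\it The cyclic vectors form a dense open set.}
The set of cyclic vectors is the union, over all $X_1,\ldots,X_n\in\alg$, of the open sets
\[
\{v\in V\mid\det(X_1v,\ldots,X_nv)\ne0\}.
\]
By Steps 1 and 2, one of them is nonempty. Being the complement of the zero set of a nonzero polynomial, it is dense. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{ASS} I. Assem, D. Simson and A. Skowro\'nski, {\it Elements of the Representation Theory of Associative Algebras, Vol. 1}, Cambridge Univ. Press, 2006.

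\bibitem{BS} Yu. Baryshnikov and A. Sarychev, Cyclic vectors of associative matrix algebras and reachability criteria for linear and nonlinear control systems, arXiv:1503.08044, 2015.

\bibitem{Co} S.C. Coutinho, {\it A Primer of Algebraic $D$-modules}, Cambridge Univ. Press, 1995.

\bibitem{Et} P. Etingof et al., {\it Introduction to Representation Theory}, Amer. Math. Soc., Providence, RI, 2011.

\bibitem{Ga} W. Gasch\"utz, Die Eulersche Funktion endlicher aufl\"osbarer Gruppen, {\it Illinois J. Math.}, vol. 3, 1959, pp. 469--476.

\bibitem{Hi} Y. Hirano, On rings whose modules of finite length are all cyclic, {\it Bull. Austral. Math. Soc.}, vol. 69, 2004, pp. 137--140.

\bibitem{KMP} R.V. Kravchenko, M. Mazur and B.V. Petrenko, Generators of maximal orders, arXiv:1406.6465, 2014.

\bibitem{SGL} Z. Sun, S.S. Ge and T.H. Lee, Controllability and reachability criteria for switched linear systems, {\it Automatica}, vol. 38, 2002, pp. 775--786.

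\end{thebibliography}

\end{document}
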